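# How Many Entities Can Greedy Merging Resolve under Crowd Errors?

Claude

*Autonomous unpublished manuscript*

**Abstract**—Given noisy YES/NO answers on pairs of records, the SCC algorithm of Verroios and Garcia-Molina keeps merging the two clusters best supported by the answers between them. We ask how many entities it can resolve. Suppose that $n$ records are spread at random over $k$ entities, and that each pair is answered once, correctly with probability $p$. We prove a sharp threshold at

$$k^*=C(p)\,\sqrt{\ln n}\;\exp\sqrt{2\ln\tfrac{p}{1-p}\,\ln n},$$

with $C(p)$ explicit: the F1 score tends to 1 at $k=(1-\varepsilon)k^*$ and to 0 at $k=(1+\varepsilon)k^*$. Thus SCC fails on entities of $n^{0.99}$ records, although other polynomial-time algorithms resolve entities of $n^{0.51}$ records from the same answers. When a constant fraction of the records have no duplicates, we also show that no monotone linkage rule improves $\ln k^*$ by more than 6.1%. In that setting, with polynomially many entities, every such rule needs on the order of $\ln n$ answers per pair, which is already enough for transitive closure.

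## I. INTRODUCTION

Entity resolution (ER) groups the records of a dataset according to the entities they describe. In crowdsourced ER, humans say whether pairs of records match, and an entity resolution algorithm (ERA) turns their answers into a partition.

Some of the answers are wrong. Verroios and Garcia-Molina [1] point out that Transitive Closure (TC) copes badly with errors, because one false YES among the many pairs between two large entities joins them. They propose Spectral-Connected-Components (SCC), which weighs all the answers between two clusters before merging them. SCC does well in their experiments, and reference [2] later adopted it after an empirical comparison.

Combining answers should be most useful when entities are large. However, SCC starts from single records, where there is nothing to combine, and it never undoes a merge. In this paper, we ask how large the entities must be for SCC to get past this start. Equivalently, how many entities can it resolve among $n$ records? To separate the ERA from question selection, we give it an answer for every pair.

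The answer is a sharp threshold, smaller than every positive power of $n$. SCC makes a long sequence of attempts, each of which grows one cluster. Near the threshold, almost every attempt uses up about $\ln n$ unrelated records and stops. A rare attempt collects about $\sqrt{\ln n}$ records of one entity by luck, and then absorbs that entity. SCC succeeds when the lucky attempts come before the failed ones have consumed the dataset.

The closest earlier result we know [9] shows that greedy search misses a single planted clique of size $n^\delta$, for every $\delta<1$. We treat a whole partition and an algorithm that tolerates NO answers inside clusters, and we prove matching success and failure bounds.

Our contributions are the following:

- We describe SCC as a sequence of rounds between which the labels of the unused records remain independent, in Section III.
- We locate the number of entities at which SCC breaks down, to within a factor $1+o(1)$, in Section III.
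- We show that nearly the same limit holds for every monotone linkage rule, in Section IV-A.
- We show that, with polynomially many entities, these rules save at most a constant factor in repeated questions over TC, in Section IV-B.

### A. Running Example

Consider a very large dataset with 1024 equally likely entities, and humans who are right with probability 0.8. SCC starts a cluster from one record. For a while it can always find another record that has a YES with every member.

Each YES multiplies the odds of a match by $0.8/0.2=4$. If the cluster holds $a$ records of an entity, the next record is therefore $4^a$ times more likely to come from that entity than from a given absent one. At $a=5$, this advantage just balances the other 1023 entities, and beyond that point it dominates. Getting there is the difficulty. The first five records come from one entity with probability

$$\prod_{a=1}^{4}\frac{4^a}{4^a+1023}\approx 7\cdot 10^{-7}.$$

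The five records could also arrive with unrelated records between them. Counting these mixed starts produces the factor $\sqrt{\ln n}$ in the threshold.

## II. PRELIMINARIES

### A. Model

Each of $n$ records independently receives a uniform label in $\{1,\dots,k\}$. To allow for records without duplicates, we fix $\gamma\in[0,1)$ and declare $\lfloor\gamma k\rfloor$ of the labels *void*. A record with a void label matches no other record. For every other label $c$, the records labeled $c$ form *entity $c$*. When $\gamma=0$, there are simply $k$ entities.

As in [1], each human answer is independently correct with a fixed probability $p\in(1/2,1)$. Every pair is asked $r$ times, and $X_{uv}$ is the number of YES answers minus the number of NO answers for records $u,v$. We take $r=1$ until Section IV. We write

$$q=1-p,\qquad \Delta=p-q,\qquad w=\ln(p/q),\qquad L=\ln n .$$

Limits are for $n\to\infty$, and "w.h.p." means with probability tending to 1. Implicit constants may depend on the fixed parameters. Throughout, we assume that

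$$\ln k/\ln L\to\infty\qquad\text{and}\qquad k\le n/L^2. \tag{1}$$

By the Chernoff bound, w.h.p. every label is then carried by $(1+o(1))n/k$ records.

We use the metric of [1]. Precision and recall compare the pairs placed in one cluster with the pairs that truly match, and F1 is their harmonic mean.

### B. Spectral-Connected-Components (SCC)

For disjoint sets of records, let $W(A,B)=\sum_{u\in A,\,v\in B}X_{uv}$. The odds that SCC assigns to $A$ and $B$ being one entity are $e^{wW(A,B)}$. Hence SCC starts from singletons and merges a pair of clusters with the largest $W$, for as long as that value is positive.

Reference [1] does not specify how ties are broken. In Section III we use the following rule. If some best pair contains the most recently formed cluster, one such pair is chosen uniformly. Otherwise, as the proof of Lemma 1 shows, the best pairs are the pairs of singletons joined by a YES. We then choose uniformly a singleton that lies in such a pair, and then one of its partners. The results of Section IV allow any tie rule that does not look at the answers.

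### C. The Critical Number of Entities

Three cluster sizes matter:

$$\ell=\Big\lceil\sqrt{2L/w}\,\Big\rceil,\qquad m=\frac{L}{\ln(1/q)},\qquad M=\Big\lceil\frac{150L}{\Delta^2}\Big\rceil. \tag{2}$$

Near the threshold, an entity needs about $\ell$ records in a cluster to take it over. A cluster can grow to about $m$ records using only YES answers. Beyond $M$ records, noise no longer misleads SCC.

The running example suggests that one attempt collects $\ell$ records of a given entity with probability about $\binom m\ell\prod_{a<\ell}(e^{wa}/k)$. Accordingly, we define

$$Q(x)=\Big(\frac{em}{\ell x}\Big)^{\ell}e^{w\ell(\ell-1)/2}, \tag{3}$$

$$k^*=\frac{e}{\ln(1/q)}\sqrt{\frac{qwL}{2p}}\;e^{\sqrt{2wL}}. \tag{4}$$

Since $L/\ell+w\ell/2=\sqrt{2wL}+o(1)$ and $e^{-w/2}=\sqrt{q/p}$, taking logarithms gives, uniformly in $x$,

$$Q(x)=\frac1n\Big(\frac{k^*}{x}\Big)^{\ell}e^{o(\ell)}. \tag{5}$$

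## III. THEORETICAL RESULTS

The main result of this section is THEOREM 1, and five lemmas lead to it. LEMMA 1 splits a run of SCC into rounds. LEMMA 2 describes what happens once a cluster is large, and LEMMA 3 describes the records left over by earlier rounds. LEMMAS 4 and 5 bound, from above and below, the chance that a round finds a given entity. All proofs are in the Appendix.

**Algorithm 1** SCC in rounds

1. Let $R$ be the set of all records.
2. Start a round with $B=\emptyset$.
3. Give each $v\in R\setminus B$ the score $W(\{v\},B)+U$, with a new independent uniform $U\in(0,1)$ for each $v$.
4. If $B=\emptyset$ or some score exceeds 1, add the record with the highest score to $B$ and go to line 3.
5. Output $B$ and remove it from $R$. If $R\ne\emptyset$, go to line 2.

**LEMMA 1.** *SCC and Algorithm 1 have the same output distribution.*

We call an execution of lines 3–4 with $|B|=t$ *step $t$* of the round. We write $N$ for $|R|$ at the start of the round.

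**DEFINITION 1. Major entity:** An entity is *major* in a round if it has more than $2M/5$ of the first $M$ records chosen. A round is *double* if it has two major entities. A round *locks onto* $c$ if it reaches $M$ records and at least $2M/3$ of these belong to $c$.

**LEMMA 2.** *W.h.p., the following hold in every round.*

*(a) After the first $M$ records, only records of major entities are chosen.*

*(b) If the round locks onto an entity, or if it reaches $3M$ records without being double, then it takes all remaining records of its only major entity.*

Thus the first $M$ steps are the ones we must understand. They are affected by the past, since a record is still available only if all earlier rounds rejected it.

**DEFINITION 2. History:** The *history* consists of the records chosen so far, in order, with their labels, their winning scores, and the points at which rounds ended.

**LEMMA 3.** *Given the history at the start of a round, the labels of the remaining records are independent, with a common distribution $\nu$.*

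*Given the history before a step of this round, and the answers between $B$ and the record chosen in that step, this record has label $c$ with probability*

$$\frac{\nu_c\,e^{wY_c}}{\sum_{c'}\nu_{c'}\,e^{wY_{c'}}}. \tag{6}$$

*Here $Y_c$ is the sum of its answers with the members of $B$ in entity $c$, and $Y_c=0$ for void $c$.*

In the running example, $\nu$ is uniform and all answers are YES, so (6) gives the weights $4^a$. Let $\bar\nu=\max_c\nu_c$. In the next two lemmas, $n$ is large and probabilities are conditional on the history at the start of the round.

**LEMMA 4.** *Fix $\eta\in(0,1/2)$. Suppose that $N\ge n/L$ and $\bar\nu\le 1/((1-\eta)k)$. Then a given entity has at least $\ell$ of the first $M$ records with probability at most*

$$Q((1-2\eta)k)+e^{-L^3/3}.$$

**DEFINITION 3. Open round:** For a given $\eta$, a round is *open* for entity $c$ if $N\ge n/L$, $\bar\nu\le 2L/k$ and $\nu_c\ge(1-\eta)/k$.

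**LEMMA 5.** *Fix $\varepsilon\in(0,1)$, let $\eta=\varepsilon/8$, and suppose that $k\le(1-\varepsilon)k^*$. There is a number $\pi\ge e^{\Omega(\ell)}/n$, independent of the history, such that a round open for $c$*

*(a) locks onto $c$ with probability at least $\pi$, and*

*(b) is double, with $c$ major, with probability $o(\pi)$.*

**THEOREM 1.** *Fix $p\in(1/2,1)$, $\gamma\in[0,1)$ and $\varepsilon\in(0,1)$, and assume (1).*

*(a) If $k\le(1-\varepsilon)k^*$, the F1 score of SCC tends to 1 in probability.*

*(b) If $k\ge(1+\varepsilon)k^*$, the recall and the F1 score of SCC tend to 0 in probability.*

Since $k^*=n^{o(1)}$, the following is immediate.

**COROLLARY 1.** *For every fixed accuracy $p<1$ and every $\delta\in(0,1)$, the F1 score of SCC tends to 0 in probability when $k=\lfloor n^\delta\rfloor$.*

## IV. OTHER ENTITY RESOLUTION ALGORITHMS

One might try to repair SCC by averaging the answers instead of adding them, by growing many clusters in parallel, or by repeating each question a few times. Here we show how little these changes can achieve.

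### A. Linkage ERAs

**DEFINITION 4. Linkage ERA:** A *linkage ERA* starts from singletons. It repeatedly merges the pair of clusters with the highest priority among the pairs with $W(A,B)>0$. The priority of $\{A,B\}$ may depend on $A$ and $B$, on the earlier merges, on private random choices, and on the values $X_{uv}$ with $u,v\in A\cup B$. It must be nondecreasing in each $X_{uv}$ with $u\in A$ and $v\in B$. Ties are broken by an order that may depend on the same information, except for the answers.

The definition covers SCC and average linkage stopped at zero. It also covers rules that favor small clusters, balanced merges, or internally consistent clusters.

**THEOREM 2.** *Fix $\gamma>0$ and $\varepsilon>0$, and assume (1). Suppose that each pair is asked $r=o(\ln n)$ times and that*

$$\ln k\ge\big(\tfrac32+\varepsilon\big)\sqrt{rw\ln n}.$$

*For every linkage ERA, w.h.p. no cluster ever contains $\big\lceil\sqrt{L/(rw)}\,\big\rceil$ records of one entity. In particular, the recall and the F1 score tend to 0 in probability.*

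For $r=1$, THEOREM 1 says that SCC works up to $\ln k=(\sqrt2+o(1))\sqrt{w\ln n}$. So for $\gamma>0$, no linkage ERA can raise the constant $\sqrt2$ above $3/2$.

### B. Transitive Closure (TC)

With majority voting, TC outputs the connected components of the pairs with $X_{uv}>0$.

**COROLLARY 2.** *Let $\gamma>0$ and $k=\lfloor n^\delta\rfloor$, with $0<\delta<1$. With $o(\ln n)$ answers per pair, the F1 score of every linkage ERA tends to 0 in probability. With $\lceil 6\ln n/\Delta^2\rceil$ answers per pair, TC is w.h.p. exact.*

## V. RELATED WORK

SCC was proposed in [1] and used again in [2]. With log-odds as weights, it is the procedure known in computer vision as greedy additive edge contraction [3]. Reference [4] places it in a family of linkage rules for signed graphs, and observes experimentally that it grows clusters one after another. LEMMA 1 is an exact form of that observation for our model and tie rule. These works evaluate accuracy through experiments, and we know of no earlier threshold on the number of entities.

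Our model is the random-noise model of correlation clustering [5]. Polynomial-time algorithms recover all clusters of size $\omega(\sqrt{n\log n})$ [5], and recover the whole partition when every cluster has size at least a large constant times $\sqrt n$ [6]. Maximum Likelihood succeeds with equal clusters of size a large constant times $\log n$ [7]. Reference [8] studies the number of questions needed. The limit in THEOREMS 1 and 2 therefore comes from the algorithms, since the evidence is sufficient far beyond it.

Closest to our analysis is the work of Chen, Mossel and Zadik [9], which builds on Jerrum [10]. They show that the Metropolis process, including its greedy limit, misses a planted clique of size $n^\delta$ for every $\delta<1$. Two of their ideas also appear in our proof of LEMMA 5: a union bound showing that every small set has many extensions, and a comparison with a one-dimensional chain. In contrast to their setting, our clusters need not be cliques, and failed attempts permanently remove records. Controlling these two effects is what yields a threshold with an exact constant.

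## VI. CONCLUSION

We determined the number of entities at which SCC breaks down under independent crowd errors. The transition is sharp, and it occurs while entities still have $n^{1-o(1)}$ records. When some constant fraction of the records are unique, the same obstacle applies to every linkage ERA. To avoid it, a system can use answers involving other records, revise early merges, or choose its questions adaptively.

Our results are asymptotic and assume that all pairs are asked equally often. They do not contradict the experiments of [1], which use a few hundred records and adaptive questions. We have not treated polylogarithmic $k$, or THEOREM 2 with $\gamma=0$. Whether some linkage ERA beats the constant $\sqrt2$ remains open.

## APPENDIX: PROOFS

We use three results of Hoeffding [11].

- A sum of $t$ independent $\pm1$ variables exceeds its mean by $d$ or more with probability at most $e^{-d^2/(2t)}$.
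- The mean of $t$ independent Bernoulli($q$) variables is at least $f>q$ with probability at most $e^{-tD(f\|q)}$, where $D$ is the binary relative entropy.
- A continuous convex function of the sum of a sample has no larger expectation without replacement than with replacement.

### A. Proofs of Lemmas 1 and 2

*Proof of LEMMA 1.* Suppose that a cluster $B$ has $W(\{v\},B)\le0$ for every remaining singleton $v$. By additivity, $W(A,B)\le 0$ for every set $A$ of these records, so $B$ never merges with a cluster formed later.

By induction, the only positive pairs therefore consist of the current cluster and a singleton, or of two singletons. A positive pair of the first kind has weight at least 1, and one of the second kind has weight exactly 1. So SCC extends the current cluster by a uniformly chosen best singleton for as long as a positive one exists. Algorithm 1 does the same.

A first record with no YES to any remaining record stays a singleton in both procedures. Setting it aside does not change the uniform choice among the other records. ∎

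*Proof of LEMMA 2.* Fix the labels, and index the variables $U$ by round, step and record. For a record $v$, consider the run with $v$ deleted. It agrees with the real run until $v$ is chosen. It visits fewer than $n$ nonempty sets $B$, and these are independent of the answers involving $v$.

Suppose that such a set has $t\ge M$ members, of which $a$ match $v$. Then $W(\{v\},B)$ has mean $\Delta(2a-t)$. Except with probability $e^{-\Delta^2t/50}\le n^{-3}$, it is negative if $a\le2t/5$ and positive if $a\ge3t/5$. By a union bound, w.h.p. this holds for all $v$ and all these sets.

The first implication gives (a), by induction on $t$. In both cases of (b), the only major entity reaches a share of at least $2/3$, and by (a) this share can only grow. Its remaining records all have positive weight, so the round cannot end before it takes them. ∎

### B. Proof of Lemma 3, and Bounds for a Single Step

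The *bar* $z_t$ of step $t$ is the winning score, or 1 if the round ends at that step. A record *survives* the step if its score is below the bar.

With the history fixed, consider an independent *test record*, with its own answers and variables $U$. Let $Z_t$ be its score at step $t$. Let $P_c$ be its law when its label is $c$, and $P_0$ its law when its label is void. A YES has likelihood ratio $e^w$ in favor of a match, and a NO has ratio $e^{-w}$. Hence, on the answers with $B$,

$$dP_c/dP_0=e^{wY_c}.$$

Moreover, the answers under $P_c$ stochastically dominate those under $P_0$.

*Proof of LEMMA 3.* Fix a possible sequence of chosen records, with its round boundaries. Condition on their labels, their variables $U$, and the answers among them. The private data of any other record are its label, its variables $U$, and its answers with the chosen records. These data are independent and identically distributed across records.

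The algorithm follows the fixed sequence exactly when the conditioned data agree with it and every other record survives every step. The latter is a separate, identical condition on each record. This condition, and the law of the private data, depend on the conditioned data only through the history. So, given the history, the remaining records are independent test records with uniform labels, conditioned on having survived so far. The answers among them have not been used, and still follow the model given their labels.

Different rounds use different answers and variables $U$. At step $t$, the remaining records are therefore independent, with the law $P_\nu=\sum_c\nu_cP_c$ conditioned on surviving steps $0,\dots,t-1$ of the current round.

Now condition also on all their answers with $B$ and on their variables $U$ in this round. This determines survival and the winner. Bayes' rule then gives (6). ∎

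The proof also gives a formula for $\nu$. For a completed round, let $\kappa_c$ be the $P_c$-probability of failing to survive some step of it, and define $\kappa_0$ likewise. Then

$$\nu_c=\frac{s_c}{K},\qquad s_c=\prod_{\text{past rounds}}\frac{1-\kappa_c}{1-\kappa_0},\qquad K=\sum_{c=1}^k s_c. \tag{7}$$

By domination, $\kappa_c\ge\kappa_0$, with equality if $c$ is void or absent from that round's cluster. Thus $s_c\le1$, and $K$ starts at $k$ and never increases.

We next derive four bounds. Let $a_c$ be the number of members of $B$ in entity $c$, with $a_c=0$ for void $c$. Let $\mu=\bar\nu/(1-M\bar\nu)$; we use this only when $M\bar\nu=o(1)$. For $t<M$, the absent labels contribute at least $1-M\bar\nu$ to the denominator of (6). Hence

$$\Pr(\text{step $t$ chooses label }c\mid\text{history})\le\mu\, e^{wa_c}. \tag{8}$$

Assume now that $N\ge n/L$, and let $\theta=L^3/N\le L^4/n$. Let $b_t$ be the largest number with $P_\nu(Z_t\ge b_t)=\theta$. Call a step $t\le M$ *low* if $z_t<b_t$.

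Take any fixed set of $t\le M$ records of $R$ in the role of $B$. Given its labels, the other records have independent scores with law $P_\nu$. They all fall below the corresponding $b_t$ with probability $(1-\theta)^{N-t}\le e^{-L^3/2}$. There are $e^{O(L^2)}$ such sets, so

$$\Pr(\text{the round has a low step})\le e^{-L^3/3}. \tag{9}$$

If no earlier step of the round was low, a $P_\nu$ test record survives those steps with probability at least $1-M\theta\ge1/2$. In that case, a union bound over the remaining records gives

$$\Pr(\text{step $t$ is not low and chooses label }c\mid\text{history})\le2N\nu_c\,P_c(Z_t\ge b_t). \tag{10}$$

Finally, let $f$ be the fraction of YES answers between the test record and $B$, so that $Z_t=(2f-1)t+U$. Under $P_0$ and given $f$, the variable $Y_c$ is a sum of $a_c$ of these answers, drawn without replacement. Jensen's inequality and Hoeffding's comparison give

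$$e^{wa_c(2f-1)}\le E_0\big[e^{wY_c}\mid f\big]\le\big(fe^w+(1-f)e^{-w}\big)^{a_c}. \tag{11}$$

### C. Proof of Lemma 4

Let $m_1=\lceil(1+\eta)m\rceil$, and call step $t$ *late* if $m_1\le t<M$. We first improve (8) for late steps.

Since $D(1-\xi\|q)\to\ln(1/q)$ as $\xi\to0$, there is a constant $\xi>0$ such that $P_0(f\ge1-\xi)\le n^{-1-\eta/2}$ at every late step. Define $\beta>0$ by $e^{w-\beta}=(1-\xi)e^w+\xi e^{-w}$. Domination gives $P_0(Z_t\ge b_t)\le\theta$. Splitting according to whether $f<1-\xi$, and using (11), we get

$$P_c(Z_t\ge b_t)\le\theta\,e^{(w-\beta)a_c}+n^{-1-\eta/2}\,e^{wa_c}.$$

For $a_c\le\ell$ we have $e^{\beta a_c}=n^{o(1)}$. So at a late step, the right side of (10) is at most

$$4L^3\mu\,e^{(w-\beta)a_c}. \tag{12}$$

Now fix the steps at which the first $\ell$ records of $c$ are chosen, and suppose that $i$ of them are late. The values of $a_c$ at these $\ell$ steps are $0,\dots,\ell-1$. The late steps have the $i$ largest values, which sum to at least $i(\ell-1)/2$. By (8) and (12), this pattern occurs with no low step with probability at most

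$$\mu^\ell e^{w\ell(\ell-1)/2}\big(4L^3e^{-\beta(\ell-1)/2}\big)^i.$$

There are at most $\binom{m_1}{\ell-i}M^i\le\binom{m_1}{\ell}M^i$ such patterns. As $ML^3e^{-\beta(\ell-1)/2}\to0$, the sum over all patterns is at most

$$2\Big(\frac{e\,m_1\mu}{\ell}\Big)^{\ell}e^{w\ell(\ell-1)/2}.$$

Here $m_1\mu\le(1+o(1))\frac{1+\eta}{1-\eta}\cdot\frac mk$, and $\frac{1-\eta}{1+\eta}>1-2\eta$. So the sum is at most $Q((1-2\eta)k)$ for large $n$. Adding (9) completes the proof. ∎

### D. Proof of Lemma 5

Note that $\ln k=O(\sqrt L)$. Let $a^*=\lceil L^{2/3}\rceil$. We first bound the chance of collecting $a^*$ records of $c$. We then show that locking almost always follows.

*1) Collecting $a^*$ records.* For $t\le(1-\eta)m$, a test record has only YES answers with $B$ with probability at least $q^t\ge n^{-(1-\eta)}>\theta$. Hence $b_t>t$. Unless the step is low, it chooses a record that has only YES answers with $B$.

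By (6), the labels in these steps can be coupled with an urn that draws each label $c'$ with probability proportional to $\nu_{c'}e^{wa_{c'}}$. The coupling fails only if a step is low.

Call a draw *harmless* if it is not $c$ and is either void or new. Suppose that the draws so far are $a$ copies of $c$ and otherwise harmless, and put $y_a=\nu_ce^{wa}$. The harmless labels have total weight at least $1-(M+1)\bar\nu$. The labels other than $c$ have total weight at most $1+M\bar\nu e^w$.

Compare the urn with the chain that starts at 0, moves from $a$ to $a+1$ with probability $y_a/(1+y_a)$, and otherwise stays. By (1), $M^2\bar\nu\to0$. So each trajectory of at most $M$ steps occurs in the urn, with harmless draws as the stays, with at least $1-o(1)$ times its probability in the chain.

We give two lower bounds on the probability that the chain reaches $a^*$ within $(1-\eta)m$ steps. Both use the fact that, over any range of $a$,

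$$\prod_a\frac{y_a}{1+y_a}=\prod_a\frac{\min(1,y_a)}{1+\min(y_a,1/y_a)}\ge\Omega(1)\prod_a\min(1,y_a). \tag{13}$$

This holds because $\sum_a\min(y_a,1/y_a)\le2/(1-e^{-w})$.

For the first bound, let the chain move up at every step. Since $\nu_c\ge1/(2k)$, by (13) this has probability at least

$$\exp\big(-(1+o(1))(\ln k)^2/(2w)\big). \tag{14}$$

For the second bound, let $x_0=(1-\varepsilon/2)k^*$, so that $\nu_c\ge1/x_0$. When two chains use the same random numbers, the one with the larger $\nu_c$ never falls behind. We may therefore take $\nu_c=1/x_0$, which gives $y_\ell=\Theta(L^{-1/2})$. Put

$$\ell'=\ell-\lceil L^{1/8}\rceil,\qquad m_2=\lfloor(1-2\eta)m\rfloor.$$

Then $y_{\ell'}=e^{-\Theta(L^{1/8})}$. A trajectory with exactly $\ell'$ upward moves in $m_2$ steps has probability at least

$$(1+y_{\ell'})^{-m_2}\prod_{a<\ell'}y_a\ge(1-o(1))\,x_0^{-\ell}\,e^{w\ell(\ell-1)/2},$$

where we used $y_a\le1$ for $a<\ell$. The number of these trajectories is

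$$\binom{m_2}{\ell'}\ge\frac{(m_2-\ell)^{\ell'}}{\ell!}\ge\Big(\frac{em_2}{\ell}\Big)^\ell e^{-o(\ell)}.$$

From state $\ell'$, by (13), the chain moves straight up to $a^*$ with probability at least $e^{-O(L^{1/4})}=e^{-o(\ell)}$. It has then used at most $m_2+a^*\le(1-\eta)m$ steps. By (5), the total probability is at least

$$(1-2\eta)^\ell\,Q(x_0)\,e^{-o(\ell)}=\frac1n\Big(\frac{1-\varepsilon/4}{1-\varepsilon/2}\Big)^\ell e^{o(\ell)}=\frac{e^{\Omega(\ell)}}{n}. \tag{15}$$

*2) Locking.* Suppose that no step has been low and that $t<M$. Suppose also that $B$ has $a\ge a^*$ records of $c$ and $j=t-a\le(1-\eta)m$ other records, no two of which match.

Consider the event that a $P_\nu$ test record has label $c$, has a YES with all $j$ other records, and has $Y_c\ge\Delta a/2+1$. Its probability is at least

$$\frac1{2k}\cdot n^{-(1-\eta)}\cdot\frac12>\theta.$$

Hence $b_t\ge\Delta t/2+1$. In particular, the round continues unless this step is low. Also, $Z_t\ge b_t$ implies $2f-1\ge\Delta/2$. The lower bound in (11) now gives

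$$P_0(Z_t\ge b_t)\le e^{-w\Delta a/2}\,P_c(Z_t\ge b_t)\le e^{-w\Delta a/2}\,\theta/\nu_c.$$

Every $c'\neq c$ has $a_{c'}\le1$, so $P_{c'}\le e^wP_0$. Summing (10) over $c'\ne c$, the probability that this step is not low and chooses a label other than $c$ is at most

$$4e^wkL^3e^{-w\Delta a^*/2}=o(1/M).$$

So, with conditional probability $1-o(1)$, either some step is low or all further choices up to size $M$ belong to $c$. In the latter case the round locks onto $c$, since $m\le M/3$.

The bound (9) is negligible compared with (15). Part (a) follows, with $\pi$ equal to half the larger of (14) and (15).

*3) Double rounds.* Let $g=\lceil(\ln k)/w\rceil$, which is less than $2M/5$. If $c$ and $c'$ are both major, each has at least $g$ of the first $M$ records. Sum over $c'$ and over the steps that choose the first $g$ records of each, and apply (8) with $\mu\le4L/k$. The probability is at most

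$$k\Big((M\mu)^g e^{wg^2/2}\Big)^2\le\exp\big(-(1-o(1))(\ln k)^2/w\big),$$

because $\ln L=o(\ln k)$. By (14), this is $o(\pi)$. ∎

### E. Proof of Theorem 1

W.h.p. the conclusions of LEMMA 2 hold, and every label has $(1+o(1))n/k$ records. There are then $\Theta(n^2/k)$ matching pairs, and $nM=o(n^2/k)$ by (1).

*Part (a).* Take $\eta$ and $\pi$ from LEMMA 5, and let $J=\lfloor n/L^2\rfloor$. Then $\pi J\to\infty$.

The *trials* of entity $c$ are the rounds open for $c$, up to and including the first of them that locks onto $c$. Each trial locks with conditional probability at least $\pi$, and at most one does. So the expected number of trials is at most $1/\pi$.

Call $c$ *unlucky* if it has at least $J$ trials, or if some trial is double with $c$ major. This has probability at most $1/(\pi J)+o(\pi)/\pi=o(1)$. Thus w.h.p. only $o(k)$ entities are unlucky.

Let $N_c$ be the number of remaining records labeled $c$ at the start of a round. By LEMMA 3 it is binomial given the history. So w.h.p. $|N_c-N\nu_c|\le n^{2/3}$ for all rounds and labels. Since $k=n^{o(1)}$, it follows that

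$$N\ge n/L\ \text{ and }\ N_c\ge(1-\eta/2)\,n/k\quad\Longrightarrow\quad\text{the round is open for }c. \tag{16}$$

Call a record a *stray* if it is among the first $3M$ records of one of the first $J$ rounds. There are at most $3MJ=o(n)$ strays. Discard the following entities, $o(k)$ of each kind:

- the unlucky entities;
- those with more than $\eta n/(3k)$ strays;
- those with $N_c>n/(2k)$ in the first round that has $N<n/L$.

Let $c$ be an entity that is not discarded. Follow the rounds from the beginning. Stop after the first round that chooses a record of $c$ beyond position $3M$, or after round $J$ if that comes earlier.

At the start of each of these rounds, $c$ has lost only strays. So $N_c\ge(1-\eta/2)n/k$, and hence $N\ge n/L$. By (16), all these rounds are open for $c$. By LEMMA 2(b), none but the last can lock onto $c$, so all are trials.

As $c$ is not unlucky, there are fewer than $J$ of them. The last one therefore chooses a record of $c$ beyond position $3M$. Then $c$ is major in that round, and the round is not double. By LEMMA 2, its cluster contains all non-stray records of $c$, and its other members are strays.

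Hence the output is correct on every pair of non-stray records from the retained entities. Only $o(n)$ other records have non-void labels. Each of them has $O(n/k)$ true matches and, by LEMMA 2(a), lies in a cluster of size $O(n/k)$. Records with void labels occur only among the first $M$ records of a cluster, so they lie in at most $nM$ output pairs. In total, $o(n^2/k)$ pairs are wrong, and both precision and recall tend to 1.

*Part (b).* Choose $\eta>0$ with $(1-2\eta)(1+\varepsilon)>1$. Call a round *early* if it starts with $N\ge n/L$ and $K\ge(1-\eta)k$. Call it *heavy* if some entity has at least $\ell$ of its first $M$ records.

By (7), LEMMA 4 applies to every early round. There are at most $n$ rounds and $k$ entities. So by (5), the expected number of heavy early rounds is at most $ke^{-\Omega(\ell)}$, and w.h.p. there are $o(k/M)$ of them. By (9), w.h.p. no early round has a low step.

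We now show that $K$ hardly falls during the early rounds. By (7), a round decreases $K$ by at most $\sum s_c\kappa_c$, summed over the entities present in its cluster. Assume LEMMA 2, and consider an early round with no low step.

- If the round is heavy, the decrease is at most $M$, since at most $M$ entities are present.
- If it is not heavy, it has no major entity and ends by step $M$. Then $\sum_c\nu_c\kappa_c\le(M+1)\theta$, and the decrease is at most $k(M+1)\theta$.
- If, in addition, no entity appears twice, then $\kappa_c\le e^w\kappa_0\le e^w(M+1)\theta$. The decrease is at most $Me^w(M+1)\theta$.

Apply (8) at the first repetition of an entity. It shows that some entity appears twice among the first $M$ records with probability at most $M^2\mu e^w=O(L^2/k)$. The bounds for non-heavy rounds thus have expectation $O(L^3\theta)=O(L^7/n)$ per round, and $O(L^7)=o(k)$ in total.

By Markov's inequality, w.h.p. all early rounds together decrease $K$ by $o(k)$. Consequently, the rounds remain early until fewer than $n/L$ records are left.

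It remains to count the matching pairs in the output.

- Non-heavy early rounds contribute at most $nM$.
- Each of the $o(k/M)$ heavy early rounds contributes at most $M(2n/k)^2$.
- All later rounds contribute at most $(n/L)(2n/k)$.

Each total is $o(n^2/k)$. So the recall tends to 0, and F1 is at most twice the recall. ∎

### F. Proofs of Theorem 2 and Corollary 2

*Proof of THEOREM 2.* Fix the private random choices of the ERA. Let $h=\lceil\sqrt{L/(rw)}\,\rceil$, so that $h\to\infty$ and $8h\le M$ for large $n$.

Suppose that some cluster acquires $h$ records of one entity, and let $B$ be the first such cluster. It has at most $2h-2$ records of every entity. The sum of $X_{uv}$ inside $B$ is positive, since each merge adds a positive amount.

We claim that w.h.p. these two properties force $|B|\le M$. Fix the labels, and take a set of $b>M$ records with at most $2h-2$ from each entity. At most a quarter of its pairs match, so its sum has mean at most $-\frac\Delta2r\binom b2$. The sum is positive with probability at most $e^{-\Delta^2rb(b-1)/16}\le n^{-9b}$. A union bound over all such sets proves the claim.

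Now fix an entity label $c$ and a set $T$ of $j$ records, with $h\le j\le2h-2$. Fix all labels outside $T$, and let $S$ be the set of records outside $T$ that are labeled $c$. Let $\mathcal A$ be the event that the ERA forms a cluster $B$ with

$$T\subseteq B,\qquad B\cap S=\emptyset,\qquad|B|\le M.$$

*The event $\mathcal A$ is preserved when the values $X_{uv}$ between $T$ and $S$ are lowered.* Indeed, until $B$ is formed, every cluster that meets $T$ is a subset of $B$. So no pair in $T\times S$ lies inside a cluster or inside a merge that is performed. Lowering these values leaves the weight and priority of each performed merge unchanged. It cannot raise the weight or priority of a competing merge. By induction, the ERA makes the same merges until $B$ is formed.

We compare the case where all of $T$ is labeled $c$ with the case where all of $T$ has void labels. First replace the answers on $T\times S$ by answers drawn for non-matching pairs. This lowers them stochastically, so it cannot decrease the probability of $\mathcal A$. Then do the same inside $T$, where the likelihood ratio is at most $e^{rw\binom j2}$.

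The two cases have prior probabilities $k^{-j}$ and $(\lfloor\gamma k\rfloor/k)^j$. Averaging over the labels outside $T$, we obtain

$$\Pr(T\text{ is labeled }c\text{ and }\mathcal A)\le\Big(\frac2{\gamma k}\Big)^je^{rwj^2/2}\;\Pr(\text{some cluster of size}\le M\text{ contains }T).$$

The ERA forms fewer than $n$ clusters by merging. So the last probabilities sum to at most $nM^j$ over all sets $T$ of size $j$. Summing also over $c$ and $j$, the probability that some cluster acquires $h$ records of one entity is at most

$$o(1)+\sum_{j=h}^{2h-2}nk\Big(\frac{2M}{\gamma k}\Big)^je^{rwj^2/2}.$$

Write $j=y\sqrt{L/(rw)}$, where $1\le y\le2$. Both $\sqrt{rwL}$ and $j\ln(2M/\gamma)$ are $o(L)$. By the hypothesis on $k$, the logarithm of the $j$th term is at most

$$L\Big(1-\big(\tfrac32+\varepsilon\big)y+\tfrac{y^2}2+o(1)\Big)=L\Big(\tfrac{(y-1)(y-2)}2-\varepsilon y+o(1)\Big)\le-(\varepsilon-o(1))L.$$

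The sum therefore tends to 0. W.h.p. the output contains at most $nh=o(n^2/k)$ matching pairs, so the recall and the F1 score tend to 0. ∎

*Proof of COROLLARY 2.* If $r=o(L)$, then $\sqrt{rwL}=o(\ln k)$, and THEOREM 2 applies. If $r\ge6L/\Delta^2$, a given pair lacks a correct strict majority with probability at most $e^{-r\Delta^2/2}\le n^{-3}$. So w.h.p. all majorities are correct, and TC is exact. ∎

## REFERENCES

[1] V. Verroios and H. Garcia-Molina, "Entity resolution with crowd errors," in *ICDE*, 2015.

[2] V. K. Yalavarthi, X. Ke, and A. Khan, "Select your questions wisely: For entity resolution with crowd errors," in *CIKM*, 2017.

[3] M. Keuper, E. Levinkov, N. Bonneel, G. Lavoué, T. Brox, and B. Andres, "Efficient decomposition of image and mesh graphs by lifted multicuts," in *ICCV*, 2015.

[4] A. Bailoni, C. Pape, S. Wolf, T. Beier, A. Kreshuk, and F. A. Hamprecht, "A generalized framework for agglomerative clustering of signed graphs applied to instance segmentation," arXiv:1906.11713, 2019.

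[5] N. Bansal, A. Blum, and S. Chawla, "Correlation clustering," *Machine Learning*, vol. 56, 2004.

[6] C. Mathieu and W. Schudy, "Correlation clustering with noisy input," in *SODA*, 2010.

[7] Y. Chen and J. Xu, "Statistical-computational tradeoffs in planted problems and submatrix localization with a growing number of clusters and submatrices," *Journal of Machine Learning Research*, vol. 17, 2016.

[8] A. Mazumdar and B. Saha, "Clustering with noisy queries," in *NIPS*, 2017.

[9] Z. Chen, E. Mossel, and I. Zadik, "Almost-linear planted cliques elude the Metropolis process," arXiv:2204.01911, 2022.

[10] M. Jerrum, "Large cliques elude the Metropolis process," *Random Structures & Algorithms*, vol. 3, 1992.

[11] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *Journal of the American Statistical Association*, vol. 58, 1963.
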